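# Polynomial-time estimation of high-dimensional C-vine copulas without decay of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise estimators of vine copulas pass their errors from one tree to the next. For non-Gaussian vines of growing dimension, the available guarantees have been verified only under truncation or fast decay of dependence. We show that C-vines need neither. Consider a simplified C-vine in dimension $d$ with known structure and known margins, whose pair copulas belong to analytic, identifiable families. Any mix of Gaussian, Student's t, Clayton, Gumbel, Frank and FGM copulas with compact parameter ranges is allowed. We construct a polynomial-time estimator that attains the rate $\sqrt{\ln d/n}$ in maximum norm, uniformly over all parameter values, as soon as $n\ge (d\ln n)^C$ for a constant $C$. The estimate of each pair copula is asymptotically normal, with a covariance that depends on that pair copula alone. The constant $C$ is large, and we make no claim of practical speed.

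## 1. Introduction

Vine copulas assemble a $d$-dimensional distribution from $d(d-1)/2$ bivariate copulas arranged in a sequence of trees [2, 5]. They are usually fitted tree by tree [1], using pseudo-observations computed from the earlier fits. For fixed $d$ this procedure is well understood [9]. For large $d$, errors in the pseudo-observations can grow from each tree to the next. Recent numerical evidence is reported in [10].

Gauss and Nagler [7] developed a theory of the stepwise maximum likelihood estimator for a diverging number of parameters. It covers general vine structures and estimated margins, and in the most favourable case it gives the rate $\sqrt{\ln d/n}$. Its central assumption limits the influence of earlier trees on later ones. They verify their conditions analytically for truncated vines and for FGM vines whose parameters in tree $t$ are at most $(t+1)^{-\beta}$ with $\beta>1$. They also check them numerically for Gaussian vines with decaying partial correlations. They identify error propagation under stronger dependence as the main obstacle, and they regard joint maximum likelihood as computationally out of reach.

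This leaves a basic question. Does every feasible estimator need the dependence to decay? In a purely Gaussian vine one can use sample partial correlations. For the other standard families, we know of no estimator proved to have polynomial running time and polynomial sample size when dependence persists through all trees.

We construct such an estimator for all C-vines with analytic, identifiable pair copulas. It rests on three facts.

1. The map from the data to the pseudo-observations may expand exponentially, but in a C-vine its inverse is stable on most of the sample space.
2. Once the first $s$ variables are fixed, the first $s$ trees act separately on each remaining coordinate. This splits the error into one low-dimensional piece per tree.
3. Each piece is a map close to the identity. Its effect on later trees is almost linear in its *logarithm*, however strongly it is amplified.

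A linear regression can then remove the amplified error before the next tree is fitted.

Several tools are borrowed. Approximating a near-identity map by a flow is a classical device in averaging theory [3, 13]. Our trimming lemma is a version of the outlier removal of [4, 6]. The local stability of an analytic function around a random point is in the spirit of Cartan's lemma and of Kane's estimates for polynomials [11]. Predictors that abstain unless their answer is reliable appear in [12]. The last step uses the influence function of the empirical copula. Its insensitivity to estimated conditional margins is known in fixed dimension [8, 14].

Section 2 fixes notation, Section 3 states the results and describes the estimator, and Section 4 discusses their scope. The proofs are in the appendices.

## 2. Background

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean or Frobenius norm. The closed complex polydisc with centre $z$ and radius $\sigma$ is $D(z,\sigma)$.

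### 2.1. C-vines

A simplified C-vine has one pair copula $C_{\theta_e}$, with density $c_{\theta_e}$, for each edge $e=(s,j)$, $1\le s<j\le d$. It is the copula of $(U_j,U_s)$ given $U_{1:s-1}$. The family may depend on the edge. Let $h_\theta(u\mid v)=\partial_vC_\theta(u,v)$, and let $g_\theta(\cdot\mid v)$ be its inverse.

Let $\theta^*$ be the true parameter. Tree $s$ defines a map $T_s$ that fixes the first $s$ coordinates and sends $z_j$ to $h_{\theta^*_{sj}}(z_j\mid z_s)$ for $j>s$. Put
$$Z^0=U,\qquad Z^s=T_s(Z^{s-1}),\qquad W=Z^{d-1}.$$
For $j>s$, the value $Z^s_j=F_{j\mid 1:s}(U_j\mid U_{1:s})$ is the true pseudo-observation. The vector $W$ is uniform on $(0,1)^d$. For $s\le r$, the map $G_{s,r}=T_{s+1}^{-1}\circ\dots\circ T_r^{-1}$ sends $Z^r$ to $Z^s$.

For $e=(t,j)$, the variables $(U_{1:t},U_j)$ form a C-vine of their own, which we call the *sub-vine of $e$*. Its uniform vector is $W_e=(W_{1:t},Z_j^t)$. We allow $t=0$ in this notation.

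### 2.2. Error propagation

With the conditioning arguments held fixed,
$$\frac{\partial Z_j^r}{\partial Z_j^s}=\prod_{l=s+1}^{r}c_{\theta^*_{lj}}(Z_j^{l-1},W_l),\qquad s<r<j. \tag{1}$$
The expected logarithm of (1) is a sum of mutual informations. Without decay it is proportional to $r-s$, so an early error can be amplified exponentially.

The reciprocal of (1), however, has mean one. Indeed, given $W_{1:r}$, it is the derivative of an increasing bijection of $(0,1)$, evaluated at the uniform variable $Z_j^r$.

Call a value of $W$ *$b$-regular* if all $Z_j^s$ lie in $[1/b,1-1/b]$ and all reciprocals of (1) are at most $b$. Markov's inequality gives
$$\mathbb P(W\text{ is not }b\text{-regular})\le 3d^3/b. \tag{2}$$

## 3. Theoretical Results

### 3.1. Assumptions

We observe $n$ independent copies of $U$. Fix a constant $L$. Every parameter space $\Theta_e$ is a closed box in $[-L,L]^q$ with nonempty interior, where $q\le L$. Put $Q_0=[1/4,3/4]^2$. Every family satisfies the following conditions.

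**(A1)** For $0<\delta\le1/2$ and $(u,v,\theta)\in[\delta,1-\delta]^2\times\Theta_e$, we have $c_\theta(u,v)\ge\delta^L$. Moreover, $h$ extends holomorphically to $D((u,v,\theta),\delta^L)$, where it is bounded by $\delta^{-L}$.

**(A2)** On $[1/8,7/8]^2\times\Theta_e$, the first and second derivatives of $C_\theta(u,v)$ in $(u,v,\theta)$ are continuous and bounded by $L$. In addition, $|\theta-\theta'|\le L\|C_\theta-C_{\theta'}\|_{L^2(Q_0)}$.

**(A3)** On these domains, $C$, $h$ and their first derivatives can be evaluated to $p$ digits in time polynomial in $p$ and $1/\delta$.

Each condition concerns a single bivariate family. None relates different trees.

**Proposition 1.** *Conditions (A1)–(A3) hold for the Gaussian, Student's t, Clayton ($\theta>0$), Gumbel, Frank and FGM families on any compact box of parameters.*

### 3.2. Consistency and asymptotic normality

**Theorem 1 (Consistency).** *Assume (A1)–(A3). There are a constant $C$, depending only on $L$, and an estimator $\tilde\theta$, computable in time polynomial in $n$, with the following property. If $d\ge2$, $n\ge3$ and $n\ge(d\ln n)^C$, then for every $\theta^*$ and every $x\ge1$,*
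$$\mathbb P\left(|\tilde\theta-\theta^*|>C\sqrt{\frac{\ln d+x}{n}}\right)\le e^{-x}+\frac1{d\ln n}.$$

To describe the limit law for an edge $e=(t,j)$, draw $(u,v)$ uniformly from $Q_0$, independently of $U$. Put $I=1\{Z_j^{t-1}\le u\}$ and $I'=1\{W_t\le v\}$. Let $C$ and its derivatives be evaluated at $(u,v,\theta_e^*)$, write $\dot C=\nabla_\theta C$, and define
$$\psi_e=\mathbb E[\dot C\dot C^\top]^{-1}\dot C\,\{II'-C-\partial_uC\,(I-u)-\partial_vC\,(I'-v)\}.$$
The law of $\psi_e$ is determined by the family and the parameter of $e$.

**Theorem 2 (Asymptotic normality).** *Let $n\to\infty$ under the conditions of Theorem 1, with $d$ and $\theta^*$ depending on $n$. For any edges $e_n$ with $\operatorname{Cov}(\psi_{e_n})\to\Lambda$,*
$$\sqrt{n/2}\,(\tilde\theta_{e_n}-\theta^*_{e_n})\to_d\mathcal N(0,\Lambda).$$

Both theorems rest on the recovery of pseudo-observations in all trees.

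**Theorem 3 (Pseudo-observations).** *Under the conditions of Theorem 1, with probability at least $1-1/(d\ln n)$, the estimator also yields a polynomial-time routine with two properties.*

1. *On every input in $(0,1)^d$, it either abstains or returns all values $Z_j^s$ with error at most $(d\ln n)^{C/8}n^{-1/2}$.*
2. *It abstains on a new observation with probability at most $1/(d\ln n)$.*

### 3.3. The estimator

**Scales.** Put $a_0=\lceil d\ln n\rceil$ and $a_l=a_{l-1}^{C_l}$ for $l=1,\dots,4$. The integers $C_1,\dots,C_4$ are chosen sufficiently large, in this order. We write $O_l(y)$ for a quantity bounded by $a_l^{C'}y$, where $C'$ depends only on $L$ and $C_1,\dots,C_l$. Set
$$b=a_0^5,\qquad \omega=1/a_1,\qquad \varrho=1/a_2,\qquad \mu=1/a_3,\qquad \varepsilon=a_4/\sqrt n.$$
Taking $C$ in Theorem 1 large ensures that $a_0$ exceeds any given constant and that $\varepsilon\le\min(a_4^{-3},n^{-3/8})$. From here on, $C$ also denotes generic constants.

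**Definition.** An *evaluator* for $e=(t,j)$, with error $\sigma$ and radius $\tau$, is a deterministic procedure that receives a query $v\in(0,1)^{t+1}$. It either rejects the query or returns a function $\hat F$. If it accepts, the following must hold.

- The query is $2b$-regular for the sub-vine of $e$.
- Whenever $|W_e(x)-v|\le\tau$, we have $\hat F(x)=Z_j^t(x)+\Delta(W_e(x))$, where $|\Delta|\le\sigma$ and $|\nabla\Delta|\le\sigma/\sqrt\varepsilon$.
- On this domain, $\hat F$, its gradient and its inverse in the last argument can be computed in polynomial time.

An evaluator is *fine* if $\sigma=\varepsilon$ and $\tau=\mu$. A point is *safe for $e$* if all queries within $\sqrt\varepsilon$ of its vector $W_e$ are accepted. For $t=0$ we accept $[1/b,1-1/b]$ and return the identity.

**Encoding.** Suppose that all edges of a sub-vine have fine evaluators and estimates with $|\hat\theta_e-\theta_e^*|\le C\varepsilon$. To *encode* a point $x$, pass through the edges in tree order. At $(s,j)$, submit the query
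$$\big(\hat W_{1:s},\ h_{\hat\theta_{sj}}(\hat Z_j^{s-1}\mid\hat W_s)\big)$$
and set $\hat Z_j^s=\hat F(x)$. Abstain if any query is rejected.

By induction and (A1), each query is within $O_0(\varepsilon)$ of its target, and each output has error at most $\varepsilon$. Encoding succeeds at every point that is safe for all edges involved.

**Quadrant indicators.** For an edge $e=(t,j)$ and an observation $U$, encode $U_{1:t-1}$ and draw $(u,v)$ uniformly from $Q_0$. Query $(t-1,j)$ at $(\hat W_{1:t-1},u)$ and $(t-1,t)$ at $(\hat W_{1:t-1},v)$. Discard the observation if anything is rejected.

Otherwise fix the first $t-1$ arguments of the two returned functions at $U_{1:t-1}$, and invert them at the levels $u$ and $v$. This gives thresholds $x_j$ and $x_t$. Record $\hat I=1\{U_j\le x_j\}$ and $\hat I'=1\{U_t\le x_t\}$.

The selection and the thresholds depend only on $(U_{1:t-1},u,v)$. Conditionally on these variables,
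$$\mathbb E\hat I=u',\qquad\mathbb E\hat I'=v',\qquad\mathbb E\hat I\hat I'=C_{\theta_e^*}(u',v'),\qquad|u'-u|,|v'-v|\le\varepsilon. \tag{3}$$

**The procedure.** Split half of the sample into batches of size $n_1=\lfloor n/(2d^2)\rfloor$. Process the edges in tree order, with two new batches for each edge.

1. Regress $\hat I\hat I'$ on $C_\theta(u,v)$ by least squares over an $\varepsilon$-net of $\Theta_e$. Call the result $\hat\theta_e$.
2. Construct a fine evaluator for $e$ by Proposition 2 below.

When all edges are processed, use the other half of the sample for every edge. Put
$$Y=\hat I\hat I'-\partial_uC_{\hat\theta_e}(\hat I-u)-\partial_vC_{\hat\theta_e}(\hat I'-v),$$
$$\tilde\theta_e=\hat\theta_e+\Big(\sum\dot C_{\hat\theta_e}\dot C_{\hat\theta_e}^\top\Big)^{-1}\sum\dot C_{\hat\theta_e}(Y-C_{\hat\theta_e}), \tag{4}$$
where the sums run over the retained observations.

**Proposition 2 (Refinement).** *Suppose that all edges of the sub-vine of $e$ have estimates with error at most $C\varepsilon$, and that all except $e$ have fine evaluators. Let $S$ be the set of $(b/2)$-regular values of $W_e$ that are safe for all these other edges.*

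*From $n_1$ new observations one can construct in polynomial time, with probability at least $1-a_0^{-3}/2$, a fine evaluator for $e$. All of $S$, except for a set of measure at most $a_0^{-3}$, is safe for it. It answers queries without calling other evaluators.*

Thus the error returns to $\varepsilon$ after each edge, the rejection probabilities only add up, and the running time does not compound.

## 4. Discussion

In C-vines, the decay of dependence required in [7] is not a requirement of feasible estimation. With a polynomial sample size, even the last tree can be estimated at the bivariate rate, and the other trees do not enter the limit law.

The result has clear limits. We have not optimized the exponent $C$, and it is far too large for applications. The model must be correctly specified and the margins known. The algorithm reads polynomially many digits of each observation, so it does not apply to ranks or coarsely rounded data. We also prove no lower bound for the stepwise estimator.

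The proof uses the C-vine structure in (2) and in the coordinatewise action of the first trees. It makes no claim for D-vines, which the simulations in [7] found harder to estimate. A practical version of the refinement step is the natural next goal.

## Appendix A. Proofs of the Main Results

### A.1. Proof of Theorem 3

We argue by induction over the edges. By (2) and Proposition 2, the set of points that are not $(b/2)$-regular, or not safe for some processed edge, has probability at most
$$6d^3/b+d^2a_0^{-3}/2\le1/a_0.$$
An observation is therefore discarded in step 1 with probability at most $3/a_0$.

Let $\theta_0$ be a net point within $\varepsilon$ of $\theta_e^*$, and put $D_\theta=C_\theta-C_{\theta_0}$. Let $\mathbb P_n$ be the batch average, with discarded observations contributing zero. The least squares solution satisfies
$$\mathbb P_nD_\theta^2\le2\,\mathbb P_nD_\theta(\hat I\hat I'-C_{\theta_0}).$$
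We have $|D_\theta|\le C|\theta-\theta_0|$. Apply Hoeffding's inequality and a union bound over the net. With probability at least $1-1/n$, the left side is at least $|\theta-\theta_0|^2/C$ by (A2). By (3), the right side is at most $C|\theta-\theta_0|(\varepsilon+\sqrt{\ln n/n_1})$.

Hence $|\hat\theta_e-\theta_e^*|\le C\varepsilon$, where $C$ depends only on $L$, and Proposition 2 continues the induction. The total failure probability is at most $d^2a_0^{-3}/2\le1/(2a_0)$. Encoding is the required routine. ∎

### A.2. Proofs of Theorems 1 and 2

Condition on a successful first stage. By (3) and Taylor's formula, the conditional mean of $Y$ is $C_{\theta_e^*}(u,v)+O(\varepsilon^2)$, because the terms linear in $u'-u$ and $v'-v$ cancel up to that order.

Condition (A2) implies that $\mathbb E\dot C\dot C^\top$ has eigenvalues bounded away from zero. The same holds for all empirical Gram matrices $M_e=\mathbb P_n\dot C_{\hat\theta_e}\dot C_{\hat\theta_e}^\top$, except with probability $Cd^2e^{-n/C}\le1/(2a_0)$. Expanding (4) gives
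$$\tilde\theta_e-\theta_e^*=M_e^{-1}\,\mathbb P_n\dot C_{\hat\theta_e}(Y-C_{\theta_e^*})+O(\varepsilon^2).$$
The summands are independent and bounded, with mean $O(\varepsilon^2)=O(n^{-3/4})$. Hoeffding's inequality and a union bound over the edges prove Theorem 1.

Each summand differs from the corresponding copy of $\mathbb E[\dot C\dot C^\top]\psi_e$ by a variable with mean $O(\varepsilon^2)$ and second moment $O(\varepsilon+1/a_0)$. Also, $M_e-\mathbb E\dot C\dot C^\top\to0$ in probability. Thus $\tilde\theta_e-\theta_e^*$ is an average of independent copies of the bounded, centred variable $\psi_e$, plus $o_p(n^{-1/2})$. The Lindeberg theorem proves Theorem 2. ∎

### A.3. Proof of Proposition 2

Relabel the sub-vine so that its variables are $1,\dots,k$ and $e=(k-1,k)$. Put $T_k=T_{k+1}=\mathrm{id}$ and $z^s(w)=G_{s,k}(w)$. A hat on $T_s$ or $z^s$ means that $\hat\theta$ replaces $\theta^*$. We write $\exp\xi$ for the time-one flow of a vector field $\xi$.

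A quantity is *negligible* if it is at most $\exp(-a_0^3+Ca_0^2)$. We use two facts repeatedly.

**(R)** Let $w$ be $2b$-regular. By (A1), the implicit function theorem and Lemma 1, $G_{s,r}$ is holomorphic on $D(z^r(w),a_0^{-C})$. Its derivative there is $O_0(1)$, and its inverse Jacobian is at most $a_0^{Cd}$. Moreover, $\hat z^s(w)=z^s(w)+O_0(\varepsilon)$. Moving $w$ and the parameter by at most $2\mu$ changes the regularity constant by at most a factor of two.

**(I)** Let $P$ be holomorphic, and let its first two derivatives and $(DP)^{-1}$ be bounded by $e^{a_0^2}$. Suppose that $P\circ\Phi$ is negligibly close to a holomorphic map $H$, and that $\Phi$ stays at distance $\varepsilon$ from the boundary of the domain. By the contraction principle, a negligible holomorphic change of $\Phi$ makes $P\circ\Phi=H$ exact.

Steps 1–6 build a new representation of the vine whose error is $O_1(\varepsilon)$. This is worse than the error we start from, but it is almost linear in known features. Step 7 removes it by regression.

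#### Step 1. A rough evaluator

Given $v$, check that it is $b$-regular under $\hat\theta$. Query $(k-2,k-1)$ at $v_{1:k-1}$ and $(k-2,k)$ at $(v_{1:k-2},g_{\hat\theta_e}(v_k\mid v_{k-1}))$. Return $h_{\hat\theta_e}(\hat F_{k-2,k}\mid\hat F_{k-2,k-1})$. This is an evaluator for $e$ with error $O_0(\varepsilon)$ and radius $\mu^2$.

To *consult* at $v$ means to query this evaluator at $v$, and every other evaluator at the corresponding subvector of some $\hat z^r(v)$. All queries are accepted if $v$ is within $\varepsilon^{2/3}$ of $S$. A successful consultation allows two operations.

- **Evaluation.** If $|Z^r(x)-z^r(v)|\le\sqrt\varepsilon$, we obtain $Z^r(x)$ up to $O_0(\varepsilon)$. We also obtain its Jacobian up to a lower triangular left factor $\mathrm{Id}+O_0(\sqrt\varepsilon)$.
- **Generation.** If $|W_{1:s}(x)-v_{1:s}|=O_0(\varepsilon)$, successive inversions extend $x_{1:s}$ to a point $x$ with $|W(x)-v|=O_0(\varepsilon)$.

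#### Step 2. References and frames

Set aside $m=a_0^9$ observations $U^1,\dots,U^m$ as *r eferences*. Encode each $U^i_{1:s}$ for $s<k$, and drop reference $i$ at level $s$ if this fails.

Call $w\in S$ *covered* if, for every $1\le s<k$, some reference satisfies $(W^i_{1:s},w_{s+1:k})\in S$. If $\pi$ is the measure of the section of $S$ at $w_{s+1:k}$, then $\pi(1-\pi)^m\le1/m$. The expected uncovered measure is therefore at most $k/m$. With probability at least $1-a_0^{-4}$, the uncovered measure is at most $a_0^{-4}$. We now condition on the references.

Divide $(0,1)$ into *cells* of length $\omega$. Fix a level $s$, a reference $i$, a coordinate $j>s$ and a cell $J$. Search an $\varepsilon$-grid of $J$ for a value $u$ such that the evaluator of $(s,j)$ accepts $(\hat W^i_{1:s},u)$. If there is one, let $\ell$ be the tangent line of $\hat F(U^i_{1:s},\cdot)$ at the point where this function equals $u$.

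We call the known affine function $\ell$ a *frame*. It is a coordinate for $x_j$ on the slice $x_{1:s}=U^i_{1:s}$. In terms of the true pseudo-observation, this coordinate equals $\gamma(Z_j^s)$, where
$$\gamma=\ell\circ F_{j\mid1:s}^{-1}(\cdot\mid U^i_{1:s}).$$
We have $\gamma(u)=u+O_0(\varepsilon)$ and $\gamma'(u)=1+O_0(\sqrt\varepsilon)$. The derivative bound in Lemma 1 gives, for complex $z$,
$$\gamma(z)=z+O_0(\omega^2)\qquad\text{when }|z-u|=O_0(\omega). \tag{5}$$
At level $0$ all frames are the identity. At level $k$ none are needed. At these two levels the reference index is a dummy.

#### Step 3. Trees in frame coordinates

Fix a triple $\alpha=(s,i,i')$ with $1\le s\le k$. In Steps 3–5, all maps act on the coordinates $s,\dots,k$.

For $j>s$, a *patch* consists of $j$ and three cells $(I,J,J')$, for the values $w_s$, $z_j^{s-1}$ and $z_j^s$. It is *admissible* if the following conditions hold.

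- Reference $i$ has frames at level $s-1$ for coordinate $s$ on $I$ and for coordinate $j$ on $J$.
- Reference $i'$ has a frame at level $s$ for coordinate $j$ on $J'$.
- The cell midpoints satisfy $|h_{\hat\theta_{sj}}(\operatorname{mid}J\mid\operatorname{mid}I)-\operatorname{mid}J'|\le a_0^C\omega$.

For $j=s$, a patch is just the cell $I$, and it is admissible if its frame exists. A point $w$ *selects* one patch for each $j\ge s$ through the cells containing $\hat z^{s-1}(w)$ and $\hat z^s(w)$. For a suitable $C$, regular points automatically satisfy the midpoint condition.

A *patch map* assigns to each admissible patch a holomorphic function of $(y_s,y_j)$ on the bidisc of radius $4\omega$ about $(\operatorname{mid}I,\operatorname{mid}J')$. For $j=s$ it assigns a function of $y_s$. For every selection of patches, these functions are the components of a map.

Composition, inversion, flows and the logarithm of Lemma 2 preserve this form. Whenever we apply one of these operations, or truncate a Taylor series, we reduce the radius by $\omega/(20k)$. We will do so at most $10(k+2)$ times, so the radius stays at least $3\omega$.

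Let $\gamma_{\rm in}$ and $\gamma_{\rm out}$ apply the maps $\gamma$ of the two sets of frames coordinatewise, with $\gamma_{\rm out}$ fixing coordinate $s$. In frame coordinates, tree $s$ is
$$f^*=\gamma_{\rm out}\circ T_s\circ\gamma_{\rm in}^{-1}=\Psi^*\circ\hat T_s.$$
By (5), $\Psi^*$ is a patch map with $\Psi^*=\mathrm{id}+O_0(\omega^2)$.

Let $\mathcal F$ be the space of real polynomial patch maps of degree at most $m_0=a_0^5$ in each variable. Its dimension is $N=O_1(1)$. Truncating a bounded patch map to $\mathcal F$ causes a negligible error. We identify $\mathcal F$ with $\mathbb R^N$ through the Taylor coefficients in the centred variables divided by $2\omega$.

We will construct $f=\Psi\circ\hat T_s$ with $\Psi\in\mathcal F$. Its error is
$$\Gamma=f\circ(f^*)^{-1}=\Psi\circ(\Psi^*)^{-1}.$$

#### Step 4. Features and norms

Let $w$ be uniform on $(0,1)^k$. Consult at the two points
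$$(\hat W^i_{1:s-1},w_{s:k})\qquad\text{and}\qquad(\hat W^{i'}_{1:s},w_{s+1:k}),$$
omitting the second if $s=k$. Let $\Omega_{s-1}$ be the event that these consultations succeed and all selected patches are admissible.

On this event, generate a point $x$ on the first slice and a point $x'$ on the second. Let $y$ and $y'$ be their frame coordinates, with $y'_s=w_s$. This uses no further data, so expectations over $w$ can be computed by simulation.

For $s\le r\le k+1$, put $P_r=\gamma_{\rm out}\circ G_{s,r}$. Near $z^r(w)$, define matrix-valued holomorphic functions, acting on $\xi\in\mathcal F$, by
$$V_s\xi=\xi\circ(\Psi^*)^{-1}\circ P_s,\qquad V_r\xi=(DP_r)^{-1}\,\xi\circ P_r\quad(r>s).$$
For $r>s$, $V_r\xi$ is the velocity of $Z^r$ under the flow of $\xi$.

These functions have computable versions. Put $\hat V_s\xi=\xi(\hat T_s y)$. For $r>s$, let $\hat V_r\xi$ be $\xi(y')$ multiplied by the evaluated Jacobian of $Z^r$ with respect to the frame coordinates on the second slice. In both cases,
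$$\hat V_r=(\mathrm{Id}+O_0(\sqrt\varepsilon))\,V_r(z)\qquad\text{for some }z=z^r(w)+O_0(\varepsilon). \tag{6}$$

Apply Lemma 4 successively for $r=s,\dots,k+1$. It gives matrices $\Sigma_r$ and events $\Omega_r\subset\Omega_{r-1}$ with $\mathbb P(\Omega_{r-1}\setminus\Omega_r)\le1/a_1$. Writing $\|\xi\|_r=\|\Sigma_r^{-1/2}\xi\|$, we have
$$\|\hat V_r\Sigma_r^{1/2}\|\le1\ \text{ on }\Omega_r,\qquad\kappa\|\xi\|_r^2\le\mathbb E[\|\hat V_r\xi\|^2;\Omega_r]+\varepsilon^2\|\xi\|^2, \tag{7}$$
where $1/\kappa=O_1(1)$.

We next define an exceptional set $B$, used only in the analysis. First put into $B$ every $w$ for which some $z_j^l(w)$ is within $\varrho^{1/3}$ of a cell boundary. These points have measure $O_1(\varrho^{1/3})$.

Let $A$ be row $j$ of $V_r\Sigma_r^{1/2}$. It depends only on coordinates $s,\dots,\min(r,j)$ and $j$ of $z^r(w)$. These coordinates are independent and uniform, and $\ln(1+\|A\|^2)\le3a_0^2$.

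Partition their range into cubes of side comparable to $\sqrt\varrho$. Consider the remaining points $w$ that select admissible patches and are $2b$-regular for trees $s,s+1,\dots$. By (R), all such points over one cube give the same function $A$. Apply Lemma 3 on each cube with $R=3a_0^2$ and $\tau=8kR\varrho$. Outside a set of measure $O_0(\sqrt\varrho)$,
$$\sup_{D(z^r(w),\varrho)}(1+\|A\|^2)\le e^2\,\big(1+\|A(z^r(w))\|^2\big). \tag{8}$$
Add the exceptions for all $\alpha$, $r$ and $j$ to $B$. Then $\mathbb P(B)\le\varrho^{1/4}$.

By (8) and Cauchy's estimate, a bound $\|A\|\le M$ with $M\ge1$ at one point within $2\mu$ of $z^r(w)$ implies $\|A\|\le CM$ on the whole polydisc. Together with (6) and (7), this shows that for $w\in\Omega_r\setminus B$,
$$\sup_{D(z^r(w),\varrho)}|V_r\xi|\le C\|\xi\|_r,\qquad\hat V_r\xi=V_r(z)\xi+O_2(\sqrt\varepsilon)\|\xi\|_r \tag{9}$$
whenever $z=z^r(w)+O_0(\varepsilon)$.

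#### Step 5. Fitting one tree

Let $\mathcal K\subset\mathcal F$ consist of the maps whose Taylor coefficients, scaled to the current radius, are at most $\omega^{3/2}$ in absolute value. Put $\eta=a_1^{C_*}\varepsilon$, where $C_*$ is chosen after $C_1$ and before $C_2$.

In rounds $r=s,\dots,k+1$, we construct $\Psi$ with the following property.

**(H$_r$)** We have $|\Psi-\mathrm{id}|\le2(m_0+1)^2\omega^{3/2}$. For every $w\in\Omega_r\setminus B$, there is a holomorphic map $\Phi_r$ on $D(z^r(w),\varrho/2)$ such that
$$P_r\circ\Phi_r=\Gamma\circ P_r,\qquad|\Phi_r-\mathrm{id}|\le\eta.$$

Each round minimizes $\mathbb E[\|Y-\hat V_r\xi\|^2;\Omega_r]$, up to $\varepsilon^2$, for a computable response $Y$. The minimization is over a translate of $\mathcal K$, intersected with $\{|\Sigma_r^{-1/2}\xi|\le a_2\}$. By (7), the solution $\hat\xi$ satisfies, for every feasible $\xi$,
$$\|\hat\xi-\xi\|_r=O_1\Big(\mathbb E[\|Y-\hat V_r\xi\|^2;\Omega_r]^{1/2}+\varepsilon\Big). \tag{10}$$

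*Round $s$.* Use $Y=y'-\hat T_sy$ and $\xi\in\mathcal K$, and set $\Psi=\mathrm{id}+\hat\xi$. The truncation of $\Psi^*-\mathrm{id}$ is feasible, and its residual is $O_0(\varepsilon)$. By (9) and (10), $(\Gamma-\mathrm{id})\circ P_s=O_1(\varepsilon)$ on $D(z^s(w),\varrho)$. Since $P_s=\gamma_{\rm out}$ is close to the identity, (H$_s$) follows.

*Round $r>s$.* By (H$_{r-1}$) and (A1), the map $\Phi=T_r\circ\Phi_{r-1}\circ T_r^{-1}$ satisfies
$$P_r\circ\Phi=\Gamma\circ P_r,\qquad\Phi=\mathrm{id}+O_0(\eta)\quad\text{on }D(z^r(w),\varrho^2).$$
Let $\xi^*\in\mathcal F$ be the truncation of $\log\Gamma$. Lemma 2(i) gives $\xi^*=\Psi-\Psi^*+O_0(\omega^2)$. Hence $\Psi-\xi^*-\mathrm{id}\in\mathcal K$.

Since $P_r\circ\Phi^l=\Gamma^l\circ P_r$ for the iterates, the operator $\mathcal L$ of Lemma 2 satisfies $\mathcal L_\Phi P_r=(\log\Gamma)\circ P_r$. Lemma 2(ii) shows that $DP_r\log\Phi$ is negligibly close to $\xi^*\circ P_r$. Multiplication by $(DP_r)^{-1}$ keeps this error negligible. Lemma 2(i) now yields
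$$V_r\xi^*=\Phi-\mathrm{id}+O_2(\eta^2)\quad\text{on }D(z^r(w),\varrho^2/2). \tag{11}$$
This is the main estimate. Its remainder does not involve the exponential amplification.

Insert $\xi^*$ into (7). Use (9) and (11) outside $B$, and use $\|\hat V_r\xi^*\|\le\|\xi^*\|_r$ on $\Omega_r\cap B$. This gives
$$\kappa\|\xi^*\|_r^2\le O_1(\eta^2)+\big(\varrho^{1/4}+O_2(\varepsilon)\big)\|\xi^*\|_r^2,$$
and therefore
$$\|\xi^*\|_r=O_1(\eta). \tag{12}$$

Define $Y$ as the evaluated value of $P_r^{-1}(f(y))$ minus the evaluated value of $z=Z^r(x)$. The first term is computed by converting $f(y)$ to a point on the second slice and evaluating $Z^r$ there. Its coordinate $s$ is simply $f(y)_s$. Set $Y=0$ if the evaluation fails or gives $|Y|>a_1\eta$.

On $\Omega_r\setminus B$, we have $Y=\Phi(z)-z+O_0(\varepsilon)$. On $\Omega_r\cap B$, both $Y$ and $\hat V_r\xi^*$ are $O_1(\eta)$. Minimize subject to $\Psi-\xi-\mathrm{id}\in\mathcal K$. Since $\xi^*$ is feasible, (9)–(12) give
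$$\|\hat\xi-\xi^*\|_r=O_1(\varepsilon)+O_1(\varrho^{1/8}\eta)+O_2(\sqrt\varepsilon\,\eta+\eta^2). \tag{13}$$

Replace $\Psi$ by the truncation of $\exp(-\hat\xi)\circ\Psi$. This map equals $\Psi-\hat\xi+O_0(\omega^2)$, which preserves the first part of (H$_r$).

By Lemma 2(iii), the new error is negligibly close to $\exp(-\hat\xi)\circ\exp\xi^*$. The map $P_r$ carries the flow of $V_r\xi$ to the flow of $\xi$. By (9) and (I), we may therefore take
$$\Phi_r=\exp(-V_r\hat\xi)\circ\exp(V_r\xi^*)+\text{negligible}=\mathrm{id}+V_r(\xi^*-\hat\xi)+O_2(\eta^2)$$
on $D(z^r(w),\varrho/2)$.

The exponent in the first term of (13) does not depend on $C_*$ or on $r$. Choosing $C_*$, then $C_2$, and finally $C_4$ sufficiently large gives (H$_r$).

After the last round, apply the argument for (12) once more. For every triple $\alpha$, we obtain a known map $f_\alpha$, a matrix $\Sigma_\alpha=\Sigma_{k+1}$ and an event $\Omega_\alpha=\Omega_{k+1}$. The error of $f_\alpha$ satisfies
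$$\Gamma_\alpha=\exp\xi_\alpha^*+\text{negligible},\qquad\|\Sigma_\alpha^{-1/2}\xi_\alpha^*\|=O_1(\varepsilon). \tag{14}$$

#### Step 6. Assembling the trees

Partition $(0,1)^k$ into cubes of side $\mu$. Consider a cube with centre $v$, and reject it unless $v$ is $b$-regular under $\hat\theta$. All patches below are those selected by $v$. Maps are extended by the identity on earlier coordinates.

We construct maps $\hat P^{s,i}$ for $s=k,k-1,\dots,0$, starting from $\hat P^{k,i}=\mathrm{id}$. Suppose that $\hat P=\hat P^{s,i'}$ has been constructed and that the selected patches of $\alpha=(s,i,i')$ are admissible. Define
$$\tilde V_\alpha\xi=(D\hat P)^{-1}\,\xi\circ\hat P.$$
Average $\ln(1+\|\tilde V_\alpha\Sigma_\alpha^{1/2}\|^2)$ over $a_3$ uniform points of the torus $\{z:|z_l-v_l|=\varrho/2\text{ for all }l\}$. The offsets from $v$ are drawn once for all cubes. The triple *passes* if the average is at most $2\ln a_0$.

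For each $i$, take the first $i'$ that passes, if there is one, and put $\hat P^{s-1,i}=f_\alpha^{-1}\circ\hat P^{s,i'}$. The cube is *certified* if we reach level $0$. In that case we retain one successful path of triples and call its final map $\hat P^0$.

*Certified cubes are accurate.* Let $P^{s,i}$ be $G_{s,k}$ followed by the maps $\gamma$ of reference $i$ at level $s$. We prove by induction that every constructed map has the form
$$\hat P^{s,i}=P^{s,i}\circ\Xi_s,\qquad\Xi_s=\mathrm{id}+O_1(\varepsilon),$$
on a polydisc about $v$ of radius $\varrho^2/2-(k-s)O_1(\varepsilon)$.

Under the induction hypothesis, the intermediate values of $\hat P$ at $v$ lie within $\omega$ of the patch centres. At these values, each diagonal derivative of a map $f_\alpha^{-1}$ is within a factor $1+O_0(\sqrt\omega)$ of the corresponding derivative of the true inverse tree. Products of consecutive diagonal derivatives are thus at most $4b$.

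Lemma 1, with $b$ replaced by $a_1^C$, shows that $\hat P$ is holomorphic on $D(v,2\varrho)$. Its image stays within $2\omega$ of the patch centres, and its inverse Jacobian is at most $a_1^{Cd}$. The averaged function therefore lies between $0$ and $3a_0^2$.

Apply Hoeffding's inequality and a union bound over the at most $k(a_3m)^{k+1}$ combinations of cube, path and level. With probability at least $1-e^{-a_0}$, every average is within $1$ of its mean. If $\alpha$ passes, Lemma 3(i) then gives $\|\tilde V_\alpha\Sigma_\alpha^{1/2}\|=O_0(1)$ on $D(v,\varrho^2)$.

By (14), $\tilde V_\alpha\xi_\alpha^*=O_1(\varepsilon)$ there. We also have $f_\alpha^{-1}=(f_\alpha^*)^{-1}\circ\Gamma_\alpha^{-1}$ and $(f_\alpha^*)^{-1}\circ P^{s,i'}=P^{s-1,i}$. By (I), the induction continues with
$$\Xi_{s-1}=\Xi_s\circ\big(\exp(-\tilde V_\alpha\xi_\alpha^*)+\text{negligible}\big). \tag{15}$$
In particular, the errors of the trees add up. At level $0$ we obtain
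$$W\circ\hat P^0=\Xi_0=\mathrm{id}-\sum_{\alpha\text{ on the path}}\tilde V_\alpha\xi_\alpha^*+O_2(\varepsilon^2)\quad\text{on }D(v,\varrho^2/4). \tag{16}$$

*Most of $S$ is certified.* Let $w\in S\setminus B$ be covered. Choose a covering reference $i_s$ at each level, and put $\alpha_s=(s,i_{s-1},i_s)$. The required consultations succeed and the required frames exist, so $w$ lies in the initial event of each $\alpha_s$. After excluding measure at most $km^2(k+1)/a_1$, it lies in every $\Omega_{\alpha_s}$. The centre $v$ of its cube selects the same patches as $w$.

We claim that, for every map constructed in this cube, the bound $\Xi_s-\mathrm{id}=O_1(\varepsilon)$ extends to $D(w,\varrho_s)$, where $\varrho_s=\varrho\,(1-(k-s)/(4k))$. Assume this at level $s$. Let $V_\alpha$ be the function $V_{k+1}$ of the triple $\alpha$. On $D(w,\varrho_s-\varrho/(8k))$,
$$\tilde V_\alpha=(D\Xi_s)^{-1}\,V_\alpha\circ\Xi_s,\qquad D\Xi_s=\mathrm{Id}+O_2(\varepsilon). \tag{17}$$
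If $\alpha$ passes, then $V_\alpha\Sigma_\alpha^{1/2}=O_0(1)$ at a point within $2\mu$ of $w$. By (8), the same holds on $D(w,\varrho)$. Equations (17) and (15) prove the claim at level $s-1$.

For $\alpha=\alpha_s$, (9) and (17) bound the averaged function by $\ln(Ck)\le2\ln a_0$. Thus $\alpha_s$ passes, whichever path produced $\hat P^{s,i_s}$. The cube is certified.

#### Step 7. Removing the error

Stack the vectors $-\Sigma_\alpha^{-1/2}\xi_\alpha^*$ of all triples into $\beta^*\in\mathbb R^{N'}$. Then $N'=O_1(1)$ and $\|\beta^*\|=O_1(\varepsilon)$.

For a certified cube, define $\phi\in\mathbb R^{N'}$ as follows. Its block $\alpha$ is the last row of $\tilde V_\alpha(v)\Sigma_\alpha^{1/2}$ if $\alpha$ is on the path, and zero otherwise. Then $\|\phi\|=O_0(1)$. By (16) and Cauchy's estimate,
$$\Xi_0(v')_k-v_k'=\phi^\top\beta^*+O_2(\mu\varepsilon)\qquad\text{for }|v'-v|\le3\mu. \tag{18}$$

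For each remaining observation $U$, encode $U_{1:k-1}$ and draw a uniform $u$. If encoding fails, or the cube containing $(\hat W_{1:k-1},u)$ is not certified, set $\phi=0$ and $Y=0$. Otherwise take the point $v'$ with $v'_k=u$ and $\hat P^0(v')_{1:k-1}=U_{1:k-1}$. It is within $O_1(\varepsilon)$ of $(\hat W_{1:k-1},u)$. Put
$$Y=1\{U_k\le\hat P^0(v')_k\}-u.$$
Neither $\phi$ nor $v'$ depends on $U_k$. Hence the conditional mean of $Y$, given $(U_{1:k-1},u)$, is the left side of (18).

Let $\hat M=\mathbb P_n\phi\phi^\top+\varrho\,\mathrm{Id}$ and $\hat\beta=\hat M^{-1}\mathbb P_n\phi Y$. By Hoeffding's inequality and the choice of $C_4$, with probability at least $1-1/n$,
$$\mathbb E\phi\phi^\top\preceq\hat M,\qquad\|\mathbb P_n\phi(Y-\phi^\top\beta^*)\|=O_2(\mu\varepsilon).$$
Accept a certified cube if $\phi^\top\hat M^{-1}\phi\le a_1N'$. The mean of this quantity is at most $N'$, so the test rejects design probability at most $1/a_1$. On an accepted cube, the Cauchy–Schwarz inequality gives
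$$|\phi^\top(\hat\beta-\beta^*)|\le\sqrt{a_1N'}\,\Big(\sqrt\varrho\,\|\beta^*\|+O_2(\mu\varepsilon)\Big)\le\varepsilon/2.$$

For a query in an accepted cube, return
$$\hat F(x)=\big((\hat P^0)^{-1}(x)\big)_k+\phi^\top\hat\beta.$$
By (18), its error is at most $\varepsilon$ within radius $\mu$ of the query. By (16), its gradient error is $O_2(\varepsilon)\le\sqrt\varepsilon$. The map $(\hat P^0)^{-1}$ is the composition of the maps $f_\alpha$ on the path, and $\hat P^0$ supplies the inverse in the last argument. This is a fine evaluator, and it calls no other evaluator.

Suppose that $w=(W_{1:k-1},u)$ lies in $S$ and is farther than $\sqrt\varepsilon$ from the boundary of its cube. Then the design selects that cube. The measure of the points of $S$ that are not safe is therefore at most
$$a_0^{-4}+\varrho^{1/4}+\frac{km^2(k+1)+1}{a_1}+\frac{2k\sqrt\varepsilon}{\mu}\le a_0^{-3}.$$
The failure probabilities sum to less than $a_0^{-3}/2$.

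#### Step 8. Running time

All numbers $a_l$ and $1/\varepsilon$ are at most $n$. The numbers of triples, patches and rounds are polynomial. The cubes of Step 6 are never enumerated, since a query only requires the search in its own cube.

Expectations are needed only for the normalized features $\hat V_r\Sigma_r^{1/2}$ and bounded responses. Polynomially many simulations give the required accuracy with failure probability $e^{-n}$. Each fit is a convex quadratic program. Flows and inverses of near-identity polynomial maps can be computed to $p$ digits in polynomial time by Taylor's method and fixed-point iteration. Their Taylor coefficients follow from a discrete Fourier transform.

All maps have derivatives at most $\exp(a_0^C)$ on the domains used, and all thresholds have slack. Polynomially many digits therefore suffice throughout. An evaluation outside its guaranteed domain is stopped after its allotted time. ∎

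### A.4. Proof of Proposition 1

Each $h$-function is built from boundedly many arithmetic operations, exponentials, logarithms, and normal or Student distribution and quantile functions [5]. For the Frank family, the singularity at $\theta=0$ is removable.

On $[\delta,1-\delta]^2$, the copula density, the denominators and the arguments of logarithms are at least $\delta^C$. Arguments of exponentials are $O(\ln(1/\delta))$. Quantiles are at most $\delta^{-C}$ in absolute value, and the densities at these quantiles are at least $\delta^C$. Each operation is therefore holomorphic and bounded by $\delta^{-C'}$ on a neighbourhood of radius $\delta^{C'}$. This gives (A1). Power series and numerical integration give (A3).

The smoothness in (A2) is standard. By compactness and analyticity, the inequality in (A2) follows if the family is identifiable and no directional derivative of $C_\theta$ in $\theta$ vanishes identically. For each one-parameter family, $\partial_\theta C_\theta(1/2,1/2)>0$.

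For Student's t, $C_\theta(1/2,1/2)=1/4+\arcsin(\rho)/(2\pi)$, so only the direction of $\nu$ remains. As $u\to0$, $h(u\mid u)$ converges, together with its $\nu$-derivative, to
$$\mathbb P\Big(X_\nu<-\sqrt{(1-\rho)/(1+\rho)}\Big),$$
where $X_\nu$ has density proportional to $(1+x^2)^{-(\nu+2)/2}$. By symmetry, the derivative of this probability is a negative multiple of the covariance of two nonconstant increasing functions of $|X_\nu|$. It is strictly negative. ∎

## Appendix B. Lemmas

**Lemma 1 (Stable compositions).** *Let $l\le d\le b$ and $b\ge2$. Suppose that $z_{s-1}=g_s(z_s,w_s)$ for $s=1,\dots,l$, where $g_s$ is holomorphic and bounded by $b$ on $D((z_s,w_s),1/b)$. Let $\lambda_s=\partial_1g_s(z_s,w_s)$. Assume that $|\lambda_s|\ge1/b$ and that every product of consecutive $\lambda_s$ has modulus at most $b$.*

*There is an absolute constant $C$ with the following property. If $z_l$, the $w_s$ and the functions $g_s$ are perturbed by at most $\sigma\le b^{-3C}$, then each $z_s$ changes by at most $b^C\sigma$. Each product of consecutive $\lambda_s$ changes by a factor $1+O(b^C\sigma)$.*

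*Proof.* By Cauchy's estimates, the changes $e_s$ of $z_s$ satisfy
$$|e_{s-1}-\lambda_se_s|\le b^{C'}(\sigma+|e_s|^2).$$
As long as the preceding changes satisfy $|e_r|^2\le\sigma$, summing this recursion gives $|e_s|\le2(l+1)b^{C'+1}\sigma$. This implies $|e_s|^2\le\sigma$, so the bound holds for all $s$. Cauchy's estimates and $|\lambda_s|\ge1/b$ give the last assertion. ∎

For a map $\Phi$ and a function $\varphi$, put $\Delta_\Phi\varphi=\varphi\circ\Phi-\varphi$. With $K=a_0^3$, define
$$\mathcal L_\Phi\varphi=\sum_{l=1}^K\frac{(-1)^{l-1}}l\Delta_\Phi^l\varphi,\qquad\log\Phi=\mathcal L_\Phi\,\mathrm{id}.$$

**Lemma 2 (Logarithms).** *Let $\Phi$ and $\varphi$ be holomorphic on $D(z,\sigma+\tau)$, and suppose that $|\Phi-\mathrm{id}|\le\lambda\le\tau/(100K)$. Then the following bounds hold on $D(z,\sigma)$:*

*(i)* $|\log\Phi-(\Phi-\mathrm{id})|\le16K^2\lambda^2/\tau$;

*(ii)* $|\mathcal L_\Phi\varphi-D\varphi\,\log\Phi|\le e^{-K}\sup|\varphi|$;

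*(iii)* $|\exp(\log\Phi)-\Phi|\le e^{-K}\tau$.

*Proof.* Put $\Phi_\zeta=\mathrm{id}+\zeta(\Phi-\mathrm{id})$ and $\zeta_0=\tau/(4K\lambda)$. For $|\zeta|\le\zeta_0$, the first $K$ iterates move points of $D(z,\sigma+3\tau/4)$ by at most $\tau/4$.

The function $\Delta_{\Phi_\zeta}^l\varphi$ vanishes to order $l$ at $\zeta=0$ and is bounded by $2^l\sup|\varphi|$. By the Schwarz lemma, it is at most $(2|\zeta|/\zeta_0)^l\sup|\varphi|$. For $\varphi=\mathrm{id}$, we may replace $\sup|\varphi|$ by $\tau/4$. Summing over $l\ge2$ at $\zeta=1$ proves (i).

For $|\zeta|\le\zeta_0/8$, these estimates give $|\log\Phi_\zeta|\le\tau/12$. They also bound the left sides of (ii) and (iii), with $\Phi_\zeta$ in place of $\Phi$, by $\sup|\varphi|$ and $\tau$.

As a formal power series in $\zeta$, composition with $\Phi_\zeta$ is an algebra automorphism with constant term the identity. Its formal logarithm is a derivation, hence a vector field, whose exponential recovers the automorphism. Both left sides therefore vanish to order $K+1$ at $\zeta=0$. The Schwarz lemma gives the factor $(8/\zeta_0)^{K+1}\le e^{-K}$. ∎

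**Lemma 3 (Local bounds).** *Let $A$ be a vector-valued holomorphic function of at most $k$ variables. Suppose that $u=\ln(1+\|A\|^2)\le R$, where $R\ge1$. Let $\bar u_\tau(z)$ be the mean of $u$ over the torus of radius $\tau$ about $z$.*

*(i) If $A$ is defined on $D(z,\tau)$, then $u\le\bar u_\tau(z)+1$ on $D(z,\tau/(8kR))$.*

*(ii) Let $z$ be uniform on a real cube of side $\sigma$. If $A$ is defined on the polydisc of radius $4\sigma$ about its centre and $\tau\le\sigma/2$, then*
$$\mathbb P(\bar u_\tau(z)>u(z)+1)\le2kR\tau/\sigma.$$

*Proof.* The function $u$ is nonnegative and subharmonic in each variable. On the smaller polydisc in (i), the product Poisson kernel is at most $1+1/R$. This proves (i).

For (ii), introduce the circle means one coordinate at a time. With the other coordinates fixed, we have a subharmonic function with values in $[0,R]$. By Jensen's formula, its Riesz measure $\nu$ has mass at most $R$ on the central disc of radius $\sigma$. Its circle mean at $t$ exceeds its value by $\int\ln^+(\tau/|\zeta-t|)\,d\nu(\zeta)$.

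Since $\int_{\mathbb R}\ln^+(\tau/|\zeta-t|)\,dt\le2\tau$, each coordinate contributes at most $2R\tau/\sigma$ in expectation. Markov's inequality finishes the proof. ∎

**Lemma 4 (Trimming).** *Let $V$ be a random matrix with $N=O_1(1)$ columns, and let $\Omega$ be an event on which $\|V\|\le e^{a_0^2}$. Suppose that both can be simulated in polynomial time. Put $\kappa=1/(40a_0^2a_1N)$.*

*In polynomial time, with failure probability at most $e^{-n}$, one can find a positive definite matrix $\Sigma\preceq\varepsilon^{-2}\mathrm{Id}$ such that $\Omega'=\Omega\cap\{\|V\Sigma^{1/2}\|\le1\}$ satisfies $\mathbb P(\Omega\setminus\Omega')\le1/a_1$ and*
$$\kappa\|\Sigma^{-1/2}\xi\|^2\le\mathbb E[\|V\xi\|^2;\Omega']+\varepsilon^2\|\xi\|^2\qquad\text{for all }\xi.$$

*Proof.* Start from $\Sigma=e^{-3a_0^2}\mathrm{Id}$. By simulation, estimate
$$\Sigma^{1/2}\big(\mathbb E[V^\top V;\Omega']+\varepsilon^2\mathrm{Id}\big)\Sigma^{1/2}$$
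within $\kappa$ in operator norm. If all eigenvalues of the estimate are at least $2\kappa$, stop. The required inequality then holds. Otherwise take a unit eigenvector $\zeta$ with a smaller eigenvalue, put $\xi=\Sigma^{1/2}\zeta$, replace $\Sigma$ by $\Sigma+\xi\xi^\top$, and repeat.

Each replacement doubles $\det\Sigma$. It increases
$$\pi(\Sigma)=\mathbb E[\min(1,\|V\Sigma^{1/2}\|^2);\Omega]+\varepsilon^2\operatorname{tr}\Sigma$$
by at most $3\kappa$. During the first $6a_0^2N$ replacements we therefore have $\pi\le1/a_1$, which implies $\Sigma\preceq\varepsilon^{-2}\mathrm{Id}$.

Since $\varepsilon^{-2}\le e^{a_0}$, the determinant can double at most $5a_0^2N$ times under this bound. The procedure thus stops while $\pi\le1/a_1$. Finally, $\mathbb P(\Omega\setminus\Omega')\le\pi$. ∎
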